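# Short Proofs of Completeness and Bounded Suboptimality for FAST-PPCP with Exact Branch Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

A robot in a partly known environment must plan for everything it may discover, and doing so optimally is expensive. FAST-PPCP (Chatterjee, Kusnur, and Likhachev 2021) assembles a policy from deterministic searches and accepts an expected cost within a factor $\alpha$ of the optimum. We give short, self-contained proofs of its three guarantees: correctness of the search, completeness, and bounded suboptimality. Completeness follows from one invariant and a termination argument, with no reasoning about which policies are discarded during backtracking. Like the original, our analysis assumes a finite problem, admissible initial estimates and, for the factor $\alpha$, a valid lower bound on the optimum. It also needs candidate branches to be evaluated exactly. The original paper asserts this of its search, but the printed pseudocode does not ensure it, and we show that the bound can then fail. We obtain exactness by letting the search record which variables it has sensed.

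## Introduction

In many planning problems with missing information, each unknown has a value that the agent would like it to take. A robot, for instance, would like each door to be open. Probabilistic Planning with Clear Preferences (PPCP) uses such values to replace a search in belief space by a sequence of path searches (Likhachev and Stentz 2009).

FAST-PPCP trades solution quality for fewer searches. From a lower bound $L$ on the optimal cost it forms a budget $B=\alpha L$. It adds branches to a partial policy while the estimated cost stays within the budget, and removes branches when it cannot continue. Chatterjee, Kusnur, and Likhachev (2021) state three guarantees:

1. Each search returns a cheapest path, in its own edge costs, among those that respect the budget.
2. If some policy within the budget never uses a hidden variable twice, the algorithm finds such a policy.
3. The returned policy costs at most $\alpha$ times the optimum.

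Their argument for completeness rests on showing that the removal of a branch loses no solution. Our key observation is that removals need not be justified at all. Fix a policy $\pi$ that meets the budget. The algorithm's estimates never exceed the costs of $\pi$, whatever is added or removed. A search from the start therefore cannot fail, and this failure is the only way to abandon a budget. It remains to exclude an infinite run, which we do by showing that the estimates eventually stop changing. We thus also prove termination under the hypothesis of the second guarantee, whereas the original theorems describe only what holds upon termination.

We assume a finite problem and admissible initial estimates. For the third guarantee we assume, as the original does, that $L$ is a lower bound. Theorem 1 applies to the original search graph. Theorems 2 and 3 concern the algorithm as its authors describe it in prose, where a candidate is scored by the expected cost of its branch. They do not cover the printed search when it computes a different score, and the Working Example shows that Theorem 3 can then be false.

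## Related Work

**PPCP and FAST-PPCP.** The algorithm and the three guarantees are due to Chatterjee, Kusnur, and Likhachev (2021), who also observe that a failed search yields a lower bound. Their proofs and proof sketches are in a technical report (Chatterjee 2021), which we have not seen. Our comparisons refer to the argument outlined in the conference paper. We use none of its lemmas.

**Search with Learned Lower Bounds.** The closest earlier analysis is that of Learning in Depth-First Search (Bonet and Geffner 2005, 2006), where a search either finds a solution within a bound or updates an admissible value function. Lemma 1 is the familiar fact that Bellman updates preserve lower bounds (Korf 1990; Barto, Bradtke, and Singh 1995), applied to whole branches. The induction in Lemma 2 is the usual one for asynchronous iteration on acyclic problems (see Bertsekas and Tsitsiklis 1989). Corollary 1 borrows the threshold update of IDA\* (Korf 1985).

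**Label Dominance.** Theorem 1 combines the invariant of A\* (Hart, Nilsson, and Raphael 1968) with the dominance argument for constrained shortest paths (Parmentier 2015; Ahmadi et al. 2022). These tools are all standard. Our contribution is to show that they suffice for FAST-PPCP.

## Problem Definition, Assumptions and Background

**Example Domain.** A robot at $s_0$ has two routes to its goal. The first passes through $s_1$, and both of its moves are affected by one variable $h$, which takes its preferred value with probability $1/2$. In that case the moves cost 1 and 20. Otherwise either move diverts the robot, at cost 2, to a location $t$, from which a deterministic move of cost 20 reaches the goal. This route has expected cost $\frac12\cdot21+\frac12\cdot22=21.5$.

The second route has three moves of total cost 16. Each reveals a variable of its own, whose value does not alter the move. The optimal cost is 16.

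**Problem Definition and Assumptions.** A *belief state* $X$ consists of a location and the values of the hidden variables revealed so far. Nothing is known at the start $X_{st}$. An action is *stochastic* at $X$ if it is affected by a variable unknown in $X$. It then has one outcome for each value of that variable. Every other action has one outcome and is *deterministic*.

A *full policy* from $X$ is a finite tree rooted at $X$. Its leaves are its goal states, and every other node has an action whose outcomes are its children. We write $V^\pi(X)$ for the expected cost of $\pi$ from $X$, and $V^*(X)$ for the least such cost, or $\infty$ if there is no full policy. Fix $\alpha>1$.

| | Assumption |
|---|---|
| A1 | There are finitely many locations, actions, variables and values. Costs are finite and nonnegative. Every value has positive probability. |
| A2 | The variables are fixed and independent, with known distributions. At most one affects a given action at a given location. Its value determines the outcome and is revealed by the action. |
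| A3 | The initial estimates satisfy $0\le U_0(X)\le V^*(X)$. |
| A4 | Every bound supplied to the algorithm is finite and satisfies $0\le L\le V^*(X_{st})$. |

*Table 1: Assumptions. The original obtains $L$ from PPCP. Only Theorem 3 uses A4.*

**Clear Preferences and Branches.** Each variable has a designated *preferred* value. We need no other property of this value.

A *branch* from $X$ is a path from $X$ to a goal state that takes the preferred outcome of every stochastic action. It is empty if $X$ is a goal state. Its *exits* are the non-preferred outcomes of its actions. A branch has finitely many exits, and **each exit has fewer unknown variables than $X$**.

A *partial policy* is built from the empty policy by repeatedly attaching a branch at $X_{st}$ or at an exit, with at most one branch at each. We call $X_{st}$ and the exits *pivots*. A pivot without a branch is *policy-devoid*. The full policies are exactly the partial policies with no such pivot. Pivots are distinct belief states: either one lies below the other and knows more, or they disagree on the variable at which their paths separate.

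For a branch $\rho$, let $c(\rho)$ be the expected cost of following it until the goal or an exit is reached. Let $p_\rho(Y)>0$ be the probability of leaving at exit $Y$. If $\rho$ is the branch of a full policy $\pi$ at pivot $X$, then

$$V^\pi(X)=c(\rho)+\sum_Y p_\rho(Y)\,V^\pi(Y).\tag{1}$$

**Candidates and Condition C1.** A policy satisfies *C1* if no variable affects two actions in one execution. Call an action *fresh* if it is not affected by a variable that is already known. A policy from $X_{st}$ satisfies C1 exactly when all its actions are fresh.

The vertices of the search graph $G_X$ are the belief states reachable from $X$ through deterministic actions and preferred outcomes. Each fresh action at a non-goal vertex gives an edge to its sole or preferred outcome. Our proofs permit any fixed rule for including the other actions. Three rules are natural:

- **(i)** Include none.
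- **(ii)** Include those affected by variables known at $X$, as the original does.
- **(iii)** Include all.

The paths from $X$ to a goal in $G_X$ are the *candidates* from $X$. A policy is *allowed* if each of its branches is a candidate from its pivot. Every C1 policy is allowed. Under (i) only these are allowed, and under (iii) every policy is.

## FAST-PPCP with Exact Branch Evaluation

### Operation and Intuition

The algorithm keeps a partial policy $T$ and an estimate $U(X)\in[0,\infty]$ for each belief state. The *score* of a branch is

$$Q(\rho)=c(\rho)+\sum_Y p_\rho(Y)\,U(Y).\tag{2}$$

Let $\hat V(T)$ be the expected cost of executing $T$ when arrival at a policy-devoid pivot $Y$ ends the execution with a charge $U(Y)$. For a full policy this is the true expected cost.

Suppose $T$ reaches a policy-devoid pivot $X$ with probability $P>0$. Write $T+\rho$ for the result of attaching $\rho$ at $X$. Then

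$$\hat V(T)=A+P\,U(X),\qquad \hat V(T+\rho)=A+P\,Q(\rho),\tag{3}$$

where $A\in[0,\infty]$ collects all charges other than $U(X)$. A candidate *passes* if $\hat V(T+\rho)\le B$.

A branch of $T$ is *safe* if all its exits are policy-devoid. If $T$ has any branch, a deepest one is safe.

**Pseudocode 1**

```
 1  U ← U0;  B ← αL;  T ← empty policy;  X ← Xst
 2  loop
 3     run ComputeBSPath from X
 4     if it returns a passing candidate ρ            ▷ Policy Growth
 5        T ← T + ρ
 6        if T is full, return T
 7        X ← any policy-devoid pivot of T
 8     else
 9        U(X) ← min { Q(ρ) : ρ a candidate from X }  ▷ min ∅ = ∞
10        if X ≠ Xst                                  ▷ Policy Correction
11           remove any safe branch;  X ← its pivot
12        else                                        ▷ Improvement of B
13           obtain a larger L;  B ← αL;  optionally U ← U0
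```

The pivot $X$ is always policy-devoid when it is searched, so $T$ is empty whenever $X=X_{st}$. The original's update procedures maintain $\hat V(T)$ incrementally, and we omit this bookkeeping.

### Implementation Details

**ComputeBSPath.** We describe the search on an arbitrary finite directed graph with a pivot vertex $x_p$ and a set of goal vertices. Each edge $e$ has a weight $w_e\ge0$ and a nondecreasing map $F_e:[0,\infty]\to[0,\infty]$. A path $\rho$ from $x$ to a goal has the *label* $(x,g(\rho),q(\rho))$, where $g=q=0$ for an empty path and

$$g(e\rho)=w_e+g(\rho),\qquad q(e\rho)=F_e(q(\rho)).$$

A label *dominates* another at the same vertex if neither its $g$ nor its $q$ is larger. The heuristic $\eta$ is consistent: $\eta(x_p)=0$, and $\eta(x)\le\eta(x')+w_e$ for each edge $e$ from $x'$ to $x$. Whether a label at $x_p$ passes depends only on $q$, and lowering $q$ preserves passing.

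The search starts by storing the labels of the empty paths and placing them in OPEN. It then repeatedly removes from OPEN a label of least priority $g+\eta$.

- If the label is at $x_p$ and passes, the search returns its path.
- Otherwise the label is *expanded*. It is extended along every incoming edge, and each extension not dominated by a stored label is stored and placed in OPEN.

If OPEN becomes empty, the search fails and reports the least $q$ among expanded labels at $x_p$, or $\infty$ if there are none.

In FAST-PPCP the weights penalize stochastic actions, so $g$ is the original's cost $c_{sto}$. For the edge $e$ of action $a$ from $Z'$ to $Z$ in $G_X$, we take

$$F_e(q)=P(Z\mid Z',a)\bigl(c(Z',a,Z)+q\bigr)+\sum_{Y\ne Z}P(Y\mid Z',a)\bigl(c(Z',a,Y)+U(Y)\bigr).\tag{4}$$

Conditioning on the first action gives $Q(e\rho)=F_e(Q(\rho))$, so $q=Q$. By (3), lowering the score preserves passing.

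**Differences from the Printed Pseudocode.** There are three, and only the first is substantive.

First, the printed search uses locations as vertices and evaluates (4) as though nothing had been learned since the pivot. Its authors state that the resulting branches do not repeat a variable and that the recursion gives their expected cost. The pseudocode enforces neither property. The graph $G_X$ makes the evaluation exact by recording the variables sensed since the pivot.

Second, the inequalities in the printed dominance test are reversed. We use the direction that its description requires.

Third, the printed search also overwrites $U(X)$ when it succeeds. We omit this write because the value is never read. The pivot $X$ keeps its branch until line 11 removes it, and the search from $X$ that follows overwrites the value. Meanwhile $\hat V(T)$ does not involve $U(X)$. A search from another pivot $X'$ reads only estimates of states that strictly extend the knowledge of $X'$. No pivot of $T$ does so, because none lies below $X'$.

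**Working Example.** In the Example Domain take $U_0=0$, $L=16$ and $\alpha=5/4$, so that $B=20$. The first route has fewer stochastic actions and is examined first.

On the graph of locations, the printed recursion treats $h$ as unknown at both moves. It gives $\frac12\cdot20+\frac12\cdot2=11$ at $s_1$ and $\frac12\cdot12+\frac12\cdot2=7$ at $s_0$, so the route passes. Its branch has one exit, at $t$. Completing that exit raises the recorded cost to $7+\frac12\cdot20=17\le B$, and the policy is returned. Its true cost is $21.5>\alpha V^*(X_{st})$. Thus the bound can fail without exact evaluation, even though the optimal policy satisfies C1.

With exact evaluation, the first route is not a candidate under rules (i) and (ii). Under (iii) it scores $11.5$ and passes, but the search from its exit fails and sets that estimate to 20. The branch is removed and now scores $21.5$. Under all three rules the algorithm returns the second route.

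## Theoretical Analysis

**Theorem 1.** *On any graph as above, a path returned by ComputeBSPath minimizes $g$ among the passing paths from $x_p$ to a goal. If the search fails, no such path passes, and the reported value is the minimum of $q$ over all paths from $x_p$ to a goal. On $G_X$, under A1–A2, the search always halts.*

*Proof.* We claim that between expansions, every path $\rho$ from a vertex $x$ to a goal satisfies one of the following:

- **(a)** Its label is dominated by an expanded label.
- **(b)** OPEN contains a label of priority at most $g(\rho)+\eta(x)$.

A stored label is either expanded or in OPEN, so the claim holds for every path dominated by a stored label. This includes the empty paths. Now use induction on length. If $\rho$ satisfies (b), so does $e\rho$, by consistency. If $\rho$ satisfies (a), the dominating label was extended along $e$. That extension dominates the label of $e\rho$, because $F_e$ is nondecreasing, and it was either stored or dominated by a stored label. This proves the claim.

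A passing path from $x_p$ cannot satisfy (a), since the dominating label would have been returned instead of expanded. It therefore satisfies (b). Hence the search cannot fail while such a path exists, and the returned label, whose priority is its $g$, has $g\le g(\rho)$ for every passing $\rho$. Upon failure all paths satisfy (a), so the reported value is the minimum.

In $G_X$, every cycle consists of deterministic actions, and for these $F_e(q)\ge q$. An extension that revisits a vertex is therefore dominated by one of its own suffixes, which is already stored. Only simple paths are stored, and there are finitely many. ∎

From here on we use only one property of the search: it returns a passing candidate if there is one, and otherwise supplies the minimum in line 9. Any implementation with this property is covered, whatever order it examines candidates in.

**Lemma 1.** *Assume A1–A3, and let $\pi$ be an allowed full policy from $X_{st}$. At all times, $U(X)\le V^\pi(X)$ for every pivot $X$ of $\pi$.*

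*Proof.* This holds initially and after a reset, since $U_0\le V^*\le V^\pi$. Suppose line 9 writes to a pivot $X$ of $\pi$. The branch $\rho$ of $\pi$ at $X$ is a candidate, and its exits are pivots of $\pi$. By (2), the inductive hypothesis and (1), the new value is at most

$$Q(\rho)\le c(\rho)+\sum_Yp_\rho(Y)\,V^\pi(Y)=V^\pi(X).\qquad∎$$

**Lemma 2.** *Under A1–A2, the algorithm performs only finitely many consecutive searches without returning or reaching line 13.*

*Proof.* Suppose it performs infinitely many. We first show that the estimates eventually stop changing, by induction on the number $k$ of unknown variables. Suppose they have stopped at all states with fewer than $k$ unknowns, which is vacuous for $k=0$. The scores of candidates from a state $X$ with $k$ unknowns are then constant. Every later write to $U(X)$ writes the same number, so $U(X)$ changes at most once more. There are finitely many states, which completes the induction.

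Once $U$ is constant, a success cannot be followed by a failure. Indeed, after a success we have $\hat V(T)\le B$, so $U(X)$ is finite at the next pivot $X$. If the search from $X$ failed, line 9 would leave $U(X)$ unchanged, so some candidate would have $Q(\rho)=U(X)$. By (3), $\hat V(T+\rho)=\hat V(T)\le B$. That candidate passes, a contradiction.

Eventually, then, all searches fail or all succeed. They cannot all fail, because each failure removes a branch from a finite tree. They cannot all succeed, because they would build an infinite tree of branches, although each branch has finitely many exits and each level has fewer unknown variables. ∎

**Theorem 2 ($B$-Completeness).** *Assume A1–A3. Suppose that some allowed full policy, for example one satisfying C1, has expected cost at most the current budget $B$. Then FAST-PPCP with exact branch evaluation does not raise $B$ again, and after finitely many searches it returns an allowed full policy of expected cost at most $B$. Under rule (i), that policy satisfies C1.*

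*Proof.* Let $\pi$ be the given policy and $\rho$ its branch at $X_{st}$. Whenever the algorithm searches from $X_{st}$, the policy $T$ is empty. By Lemma 1 and (1),

$$\hat V(T+\rho)=Q(\rho)\le V^\pi(X_{st})\le B.$$

So this search succeeds, and line 13 is never reached. By Lemma 2 the algorithm returns a policy. That policy consists of candidates, so it is allowed. It is full and has just passed the test, so its expected cost is at most $B$. ∎

**Theorem 3 (Bounded Suboptimality).** *Under A1–A4, every policy $\pi_f$ returned by FAST-PPCP with exact branch evaluation satisfies*

$$V^{\pi_f}(X_{st})\le B\le\alpha V^*(X_{st}).$$

*Proof.* The algorithm returns only at line 6, just after the test $\hat V(\pi_f)\le B$ has been passed. A full policy has no policy-devoid pivot, so $\hat V(\pi_f)=V^{\pi_f}(X_{st})$. Finally, $B=\alpha L\le\alpha V^*(X_{st})$ by A4. ∎

The same two lemmas show that the algorithm can supply its own bounds, without PPCP or A4.

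**Corollary 1.** *Assume A1–A3 and that an allowed full policy exists. Let $W$ be the least expected cost of one. If lines 1 and 13 take $L=U(X_{st})$, the algorithm halts with a policy of expected cost at most $\alpha W$. This equals $\alpha V^*(X_{st})$ under rule (iii), and under any rule if some optimal policy satisfies C1.*

*Proof.* Lemma 1 gives $L\le W$ throughout. A failure at $X_{st}$ means that every score there exceeds $B$, so the new $L$ exceeds $\alpha$ times the old one. In particular, $L$ is positive after the first such failure. Line 13 is therefore reached only finitely often, and Lemma 2 gives termination. The returned policy passed the test, so it costs at most $\alpha L\le\alpha W$. ∎

## Conclusion and Limitations

With exact branch evaluation, the guarantees of FAST-PPCP follow from the standard label invariant and two short lemmas: estimates stay below the costs of every allowed policy, and each budget is settled after finitely many searches. The proofs need no comparison between preferred and non-preferred outcomes, no monotonicity of the estimates, and no account of the policies lost in a correction.

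The analysis has three limitations. The graph $G_X$ can be exponentially larger than the graph of locations, so we do not claim that the reported running times carry over. The conclusion that the output satisfies C1 needs rule (i), because rule (ii) lets a branch reuse a variable known at its pivot. Finally, when $L$ comes from PPCP, its validity remains a hypothesis here, as it is a premise of the original. Corollary 1 avoids that hypothesis by changing how $L$ is obtained.
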